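# Computing Bayesian Means of Monotone-Separable Networks Without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

We study the estimation of $\alpha=E\{r(Z)\}$, where $Z$ is the uncertain parameter of a queueing network and $r(z)$ is a steady-state mean. Convergence rates for this problem are usually derived from a hypothesis about the decay of the initial transient. We show that uncertainty about the arrival rate can take the place of that hypothesis. We consider monotone-separable networks with independent and identically distributed inputs, and suppose that the mean interarrival time has a bounded density given the other parameters. We construct one estimator, free of tuning parameters, that is unbiased and has finite variance and finite expected cost in two settings. The first covers service levels, such as the fraction of jobs that a production line completes on time. It requires a moment of order $p>2$ of the relevant processing times and allows the posterior to include unstable networks. The second covers mean congestion. It requires posterior predictive moments of order $q>3$ of the output and of the time to empty the network. In both settings, the interarrival times must have finite variance, and the density and moment bounds must be suitably integrable over the other parameters. The error is then of order $c^{-1/2}$ in the number $c$ of simulated jobs, with a constant that depends on the network only through these bounds. Finally, we prove that no black-box algorithm attains this rate uniformly when $p=2$ or $q=3$, and that none is uniformly consistent over the class when the arrival rate is known.

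Additional Key Words and Phrases: Bayesian simulation, steady-state simulation, initial transient, monotone-separable networks, unbiased estimation, convergence rate, lower bounds

## 1. INTRODUCTION

Suppose that a production line with finite buffers is being planned, and that its owner wants to know what fraction of orders will be completed on time in the long run. The arrival and processing distributions have been fitted to data, so their parameter vector $Z$ has a posterior distribution. If $r(z)$ denotes the long-run fraction under parameter $z$, then the natural forecast is the Bayesian mean

$$\alpha=E\{r(Z)\}. \tag{1}$$

Andradóttir and Glynn (2016) ask when (1) can be computed at the canonical rate $c^{-1/2}$ in the budget $c$. They assume that a run of length $t$ has bias $b(z)t^{-\gamma}$, up to a controlled remainder. Independent sampling of $Z$ then gives the rate $c^{-\gamma/(2\gamma+1)}$. Quasi-random points and Simpson's rule can reach $c^{-1/2}$ if $\gamma$ is large enough and further smoothness and variance conditions hold.

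For queueing networks, which motivate their study, these hypotheses are a serious obstacle. The usual posteriors give positive probability to overload, and hence contain parameter values with arbitrarily long relaxation times. Already for the idle fraction of the $M/M/1$ queue, the customary exponent $\gamma=1$ fails at load one. For a line with blocking, even the location of the stability boundary is generally unknown.

Other methods also require information about convergence or smoothness. Multilevel and kernel methods for nested expectations assume rates for the inner approximations or smoothness of the integrands; see, for example, Haji-Ali and Spence (2023) and Chen, Naslidnyk, and Briol (2025). At a fixed parameter, Glynn and Rhee (2014) and Kahalé (2022) construct unbiased steady-state estimators under contraction, recurrence, or coupling conditions. Blanchet and Chen (2019) sample exactly from stable generalized Jackson networks with light-tailed inputs, and Foss and Sapozhnikov (2006) bound the convergence rates of stable monotone-separable networks. These results do not supply bounds that can be integrated across the stability boundary.

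In this paper, we prove that the posterior itself controls the initial transient. We work with the monotone-separable networks of Baccelli and Foss (1995), fed by a single renewal stream with finite variance. The class includes lines with blocking, multiserver queues, and generalized Jackson networks. We assume that the mean interarrival time has a bounded density given the other parameters. Those parameters may have any dimension, and we require only that our density and moment bounds be suitably integrable over them. Our results are as follows.

(i) *Service levels.* Consider the long-run fraction of jobs that meet a target, such as a due date or a cap on the number in the system. Under a moment condition of order $p>2$, which in our examples concerns only the processing times, the posterior average of the absolute bias after $n$ jobs is $O(n^{-(1-1/p)}\log^{3/2}n)$. Stability is not assumed.

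(ii) *Mean congestion.* Consider an unbounded output, such as the lead time. If this output and the time to empty the network have posterior predictive moments of order $q>3$, then the corresponding bound is $O(n^{-(q-1)/(q+1)}\log^{3/2}n)$.

(iii) *The canonical rate.* In both settings, one and the same estimator is unbiased for $\alpha$, has finite variance, and simulates fewer than 14 jobs on average (Theorem 4.5).

(iv) *Sharpness.* In the worst case over the class, no black-box algorithm attains the canonical rate when $p=2$ or $q=3$. If the arrival rate is known, then the worst-case error does not tend to zero (Theorem 5.1).

Thus the Bayesian problem has a uniform solution on a class for which the fixed-parameter problem has none. This is in the spirit of smoothed analysis (Spielman and Teng, 2004), except that the random perturbation is already part of the model.

The paper proceeds as follows. Section 2 explains the ideas informally. Section 3 describes the networks and proves a sample-path comparison. Section 4 constructs and analyzes the estimator, Section 5 gives the lower bounds, and Section 6 concludes.

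## 2. HEURISTIC ARGUMENTS

Nothing in this section is used in the proofs. Let $a$ be the mean interarrival time, and compare two runs that share their last $t$ jobs. One starts empty. The other first receives some earlier jobs, which leave a backlog that takes time $D$ to clear.

If we increase $a$ by $\delta$, then the earlier jobs move back by about $\delta t$ time units relative to the last job. For $\delta\simeq D/t$, this is enough to absorb their backlog. The longer run at $a+\delta$ is then no more congested than the shorter run at $a$. The graphs of the two outputs against $a$ may be far apart vertically, but they are close horizontally. Integration against a bounded density measures only the area between them.

The backlog is large near and beyond the stability boundary. There, however, few jobs meet their target, and the two effects balance. Suppose that a fraction $x$ of the jobs are on time. We can then cut the past into about $1/x$ pieces, each of which contributes roughly the size of one job to the backlog. The largest of $t$ jobs has size about $t^{1/p}$, so the horizontal distance at height $x$ is about $t^{1/p-1}/x$. Integrating over $1/t\le x\le1$ gives an area of order $t^{1/p-1}\log t$. This is smaller than $t^{-1/2}$ by a power of $t$ exactly when $p>2$.

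To remove the bias at the canonical rate, we need an estimate of this area whose standard deviation is comparable to the area itself. Sampling $a$ does not achieve this, since the vertical difference may be large on a short interval. We instead sample a height, and use bisection to find where the two graphs cross it.

## 3. MONOTONE-SEPARABLE NETWORKS

### 3.1. Framework

Job $k$ has an arrival epoch $T_k$ and a mark $\xi_k$, which contains its processing times and routing. Suppose that only jobs $m,\dots,n$ are fed to an empty network, with $T_m\le\dots\le T_n$. Let $X_{[m,n]}(T)$ be the time at which the network finishes its work. All quantities indexed by $[m,n]$ are measurable functions of $(T_k,\xi_k)_{m\le k\le n}$, and these functions depend on $m$ and $n$ only through $n-m$. The following axioms are those of Baccelli and Foss (1995).

**Assumption 3.1.** *For all marks and arrival epochs:*

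*(i) $T_n\le X_{[m,n]}(T)<\infty$.*

*(ii) Adding a constant to all arrival epochs adds that constant to $X_{[m,n]}$.*

*(iii) If $T\le T'$ coordinatewise, then $X_{[m,n]}(T)\le X_{[m,n]}(T')$.*

*(iv) If $m\le l<n$ and $X_{[m,l]}(T)\le T_{l+1}$, then $X_{[m,n]}(T)=X_{[l+1,n]}(T)$.*

We call a family $Y_{[m,n]}(T)\in[0,\infty)$ a *congestion measure* if it has three properties:

- It is unchanged when a constant is added to all arrival epochs.
- If $T\le T'$ and $T_n=T_n'$, then $Y_{[m,n]}(T)\le Y_{[m,n]}(T')$.
- If $X_{[m,l]}(T)\le T_{l+1}$, then $Y_{[m,n]}(T)=Y_{[l+1,n]}(T)$.

We call $Y$ a *service indicator* if it takes values in $\{0,1\}$ and $1-Y$ is a congestion measure. The *drain time*

$$D_{[m,n]}=X_{[m,n]}-T_n$$

is always a congestion measure, and $I\{D_{[m,n]}\le x\}$ is always a service indicator.

We write the uncertain parameter as $Z=(A,\Theta)$. Here $A>0$ is the mean interarrival time, and $\Theta$ contains everything else. The network and the output $Y$ may depend measurably on $\Theta$.

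**Assumption 3.2.** *Conditionally on $\Theta=\theta$:*

*(i) The pairs $(\tau_k,\xi_k)$, $k\in\mathbb Z$, are independent and identically distributed (i.i.d.) and independent of $A$. Moreover, $\tau_k\ge0$, $E\{\tau_k\}=1$, and $v(\theta)=E\{\tau_k^2\}<\infty$.*

*(ii) When $A=a$, the arrival epochs satisfy $T_k-T_{k-1}=a\tau_k$.*

*(iii) The distribution function $G_\theta$ of $A$ has a density bounded by $L(\theta)<\infty$.*

Let $Y_{[m,n]}(a)$ and $D_{[m,n]}(a)$ denote the values obtained with the arrival epochs in (ii). For $z=(a,\theta)$, define

$$r_n(z)=E\{Y_{[1,n]}(a)\mid\Theta=\theta\},\qquad r(z)=\lim_{n\to\infty}r_n(z).$$

By Lemma 3.1 below, the limit is monotone and equals the conditional mean of $Y_{(-\infty,0]}(a)=\lim_{m\to-\infty}Y_{[m,0]}(a)$. This is the steady state of Loynes (1962), and it defines the Bayesian mean (1).

We assume that we can sample $\Theta$ and the inputs, evaluate $G_\theta^{-1}$, and repeat a run with the same inputs and a new value of $a$. Effort is counted in simulated jobs: a run of $n$ jobs costs $n$ and reports $Y_{[1,1]},\dots,Y_{[1,n]}$. Drain times are needed only in the analysis.

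### 3.2. Examples

*Lines with blocking.* Consider $J$ machines in series, with unlimited room at the first and room for $b_j\in\{1,2,\dots,\infty\}$ jobs at machine $j\ge2$. If $\xi_{j,k}$ are the processing times, then the departure epochs satisfy

$$d_{j,k}=\max\big\{\max(d_{j-1,k},d_{j,k-1})+\xi_{j,k},\ d_{j+1,k-b_{j+1}}\big\}.$$

Here $d_{0,k}=T_k$, and terms referring to absent jobs or machines equal $-\infty$. The recursion is monotone and commutes with time shifts. Moreover, departures before $T_{l+1}$ cannot affect jobs after $l$. Hence Assumption 3.1 holds with $X_{[m,n]}=d_{J,n}$. The drain time is the lead time of job $n$. The number in the system, $Q_{[m,n]}=\#\{k:d_{J,k}>T_n\}$, is another congestion measure.

*Generalized Jackson networks.* Consider an open network of single-server first-come-first-served stations with i.i.d. service times, independent Markov routing, and one external arrival stream. Such a network satisfies Assumption 3.1 (Baccelli and Foss, 1994), and its total population $Q$ at arrival epochs is a congestion measure; see the appendix.

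Further members of the class are discussed by Baccelli and Foss (2004).

### 3.3. Sample-path comparisons

The first lemma is standard for drain times; see Lemmas 1 and 2 of Baccelli and Foss (2004).

**Lemma 3.1.** *Suppose that Assumption 3.1 holds and that $Y$ is a congestion measure. For $m\le l<n$,*

$$Y_{[l+1,n]}\le Y_{[m,n]}\qquad\text{and}\qquad D_{[m,n]}\le D_{[m,l]}+D_{[l+1,n]}.$$

*Moreover, $Y_{[m,n]}(a)$ is nonincreasing in $a$.*

*Proof:* Move jobs $m,\dots,l$ earlier by $D_{[m,l]}$. They then finish by $T_{l+1}$, so the output becomes $Y_{[l+1,n]}$, and it cannot have increased. If we instead delay jobs $l+1,\dots,n$ by $D_{[m,l]}$, then the finishing time becomes $X_{[l+1,n]}+D_{[m,l]}$, and it cannot have decreased. Finally, with $T_n$ held fixed, increasing $a$ moves all other arrivals earlier. □

The next lemma converts the initial transient into a change of parameter.

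**Lemma 3.2.** *Suppose that Assumption 3.1 holds and that $Y$ is a congestion measure. Let $m\le0<n$, $a>0$, and $\delta\ge0$. If $D_{[m,0]}(a)\le\delta(\tau_1+\dots+\tau_n)$, then*

$$Y_{[m,n]}(a+\delta)\le Y_{[1,n]}(a)\le Y_{[m,n]}(a).$$

*Proof:* The second inequality is part of Lemma 3.1. For the first, define

$$T_k=-(a+\delta)\sum_{i=k+1}^n\tau_i,\qquad T_k'=-a\sum_{i=k+1}^n\tau_i-I\{k\le0\}\,\delta\sum_{i=1}^n\tau_i .$$

Both sequences are nondecreasing, $T\le T'$, and $T_n=T_n'=0$. Under $T'$, the spacings within each of the blocks $[m,0]$ and $[1,n]$ are $a\tau_k$. Therefore

$$X_{[m,0]}(T')=T_0'+D_{[m,0]}(a)\le-a\sum_{i=1}^n\tau_i\le T_1'.$$

It follows that $Y_{[m,n]}(T)\le Y_{[m,n]}(T')=Y_{[1,n]}(T')=Y_{[1,n]}(a)$. □

For a service indicator, all inequalities concerning $Y$ in these two lemmas are reversed.

## 4. AN UNBIASED ESTIMATOR

We construct corrections for the initial transient in Section 4.1 and bound their second moments in Sections 4.2 and 4.3. The main result follows in Section 4.4. Assumptions 3.1 and 3.2 are in force throughout, and $Y$ is either a congestion measure or a service indicator. Until Section 4.4, we condition on $\Theta=\theta$ and omit $\theta$ from the notation. The letter $C$ denotes constants that depend only on the moment exponent $p$ or $q$.

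### 4.1. Construction

Fix a level $\ell\ge0$ and let $t=2^\ell$. Independently of each other and of the inputs, draw $s$ uniformly from $\{t,2t\}$, draw $V$ uniformly from $(0,1)$, and draw a height $H$ from the density

$$\varphi(y)=\frac1{(e+y)\log^2(e+y)},\qquad y>0.$$

Define

$$F(a)=\sum_{n=t}^{2t-1}Y_{[1,n]}(a),\qquad \tilde F(a)=\sum_{n=t}^{2t-1}Y_{[1-s,n]}(a).$$

Thus $\tilde F$ is computed from the same jobs as $F$, preceded by $s$ additional ones. With the nodes $a_i=G^{-1}((i-V)/t^2)$, $i=1,\dots,t^2$, let

$$g(y)=\frac{\#\{i:\tilde F(a_i)>y\}-\#\{i:F(a_i)>y\}}{t^2},\qquad \Delta_\ell=\frac{g(H)}{t\,\varphi(H)}. \tag{2}$$

Finally, let $\alpha_\ell=2^{-\ell}\sum_{n=2^\ell}^{2^{\ell+1}-1}E\{r_n(A)\}$.

**Proposition 4.1.** *The variable $\Delta_\ell$ can be computed at a cost of at most $6(2\ell+1)2^\ell$. If $E\{r(A)\}<\infty$, then*

$$E\{\Delta_\ell\}=\alpha_{\ell+1}-\alpha_\ell,\qquad E\{\Delta_\ell^2\}=\frac1{t^2}\int_0^\infty\frac{E\{g(y)^2\}}{\varphi(y)}\,dy. \tag{3}$$

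*Proof:* The functions $F$ and $\tilde F$ are monotone in $a$. Each count in $g(H)$ can therefore be found by bisection with at most $\lceil\log_2(t^2+1)\rceil=2\ell+1$ runs. These runs have at most $2t$ and $4t$ jobs, respectively.

By Lemma 3.1, $g$ has constant sign. A uniformly chosen node has distribution $G$ and is independent of the inputs. Hence Tonelli's theorem gives

$$E\{\Delta_\ell\}=\frac1tE\int_0^\infty g(y)\,dy=\frac1tE\{\tilde F(A)-F(A)\}.$$

Now $Y_{[1-s,n]}(a)$ has mean $r_{n+s}(a)$ given $s$, and the two values of $s$ make $n+s$ range over $2t,\dots,4t-1$. This proves the first identity. The second follows by integrating over $H$. □

We record three facts for later use. First, since $G(a_i)=(i-V)/t^2$,

$$\text{an interval of length }\delta\text{ contains at most a fraction }L\delta+t^{-2}\text{ of the nodes.} \tag{4}$$

Second, let $\mathcal E=\{\tau_1+\dots+\tau_t<t/2\}$. We have $E\{e^{-x\tau_1}\}\le\exp(-x+vx^2/2)$ for $x\ge0$. Chernoff's bound with $x=1/(2v)$ yields

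$$P\{\mathcal E\}\le e^{-t/(8v)}. \tag{5}$$

Third, let $\tilde D(a)=D_{[1-s,0]}(a)$. For a congestion measure, Lemma 3.2 shows that outside $\mathcal E$,

$$\tilde F(a')\le F(a)\le\tilde F(a)\qquad\text{for all }a>0\text{ and }a'\ge a+2\tilde D(a)/t. \tag{6}$$

For a service indicator, the two inequalities between $F$ and $\tilde F$ are reversed.

### 4.2. Service indicators

For a service indicator $Y$, define

$$W_n(a)=\max\Big\{D_{[n,n]},\ \sup_{m\le n}D_{[m,n]}(a)Y_{[m,n]}(a)\Big\}.$$

The first term is the time needed to process job $n$ alone. The second is the largest drain time among the runs in which job $n$ meets its target.

**Assumption 4.1.** *The output $Y$ is a service indicator, and $\sup_{a>0}\|W_0(a)\|_p\le M<\infty$.*

This assumption places no restriction on the load. For $Y=I\{D\le x\}$ with $x\ge0$, it holds in every network with $M=x+\|D_{[0,0]}\|_p$, whenever this is finite. For $Y=I\{Q\le x\}$ in a line with blocking, the jobs present are the most recent ones, and some machine works until they have all left. Hence we may take $M=(x+1)\|D_{[0,0]}\|_p$. The appendix gives a similar bound for generalized Jackson networks.

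The following lemma shows that a single quantity controls both the number of jobs that meet the target and the backlog, in opposite directions. The cutting argument in its proof is related to the one behind the inequality of Hoffmann-Jørgensen (1974).

**Lemma 4.2.** *Suppose that Assumption 4.1 holds with $p>2$. Let $u(a)=\sum_{n=0}^{t-1}r_n(a)$, where $r_0=1$. For every $a>0$ and either value of $s$,*

$$E\{F(a)^4\}\le24\,u(a)^4\qquad\text{and}\qquad\|\tilde D(a)\|_2\le\frac{CMt^{1+1/p}}{u(a)}.$$

*Proof:* We suppress $a$ and set $Y=1$ on empty intervals. If $t=n_0\le n_1\le\dots\le n_4<2t$, then Lemma 3.1 and the independence of disjoint blocks of inputs give

$$E\prod_{i=1}^4Y_{[1,n_i]}\le E\prod_{i=1}^4Y_{[n_{i-1}+1,n_i]}=\prod_{i=1}^4r_{n_i-n_{i-1}}.$$

Summing over the indices and their $4!$ orderings proves the first bound.

For the second bound, read the inputs backward from job $0$, and let

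$$\lambda_1=\min\big\{t,\ \inf\{k\ge1:Y_{[1-k,0]}=0\}\big\}.$$

Remove the piece $[1-\lambda_1,0]$ and repeat the procedure on the remaining jobs. Since $\lambda_1$ is a stopping time of the reversed input sequence, the piece lengths $\lambda_1,\lambda_2,\dots$ are i.i.d. By Lemma 3.1, $P\{\lambda_1>n\}=r_n$ for $0\le n<t$. Thus $E\{\lambda_1\}=u$.

Let $\Gamma=\sum_{i\ge0}I\{\lambda_1+\dots+\lambda_i<s\}$ be the number of pieces that meet $[1-s,0]$. Their total length is at most $s+t\le3t$, so Wald's identity gives $E\{\Gamma\}\le3t/u$. For an integer $k$, expand $\Gamma^k$ over ordered indices. If the selected partial sums are less than $s$, then so are their independent increments. Hence $E\{\Gamma^k\}\le k!\,(E\{\Gamma\})^k$, and $\|\Gamma\|_k\le3kt/u$.

Each of these pieces meets $[1-s,0]$ in an interval $[m,n]$ for which either $m=n$ or $Y_{[m+1,n]}=1$. In both cases, Lemma 3.1 gives $D_{[m,n]}\le W_m+W_n$. Applying that lemma again,

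$$\tilde D\le2\Gamma\max_{1-s\le n\le0}W_n .$$

The maximum has $L^p$ norm at most $(2t)^{1/p}M$. The result follows from Hölder's inequality with an integer $k\ge2p/(p-2)$. □

**Lemma 4.3.** *Suppose that Assumption 4.1 holds with $p>2$. Then*

$$E\{\Delta_\ell^2\}\le C(v+LM)^2(\ell+1)^3\,t^{-2(1-1/p)}.$$

*Proof:* Since $F$ and $\tilde F$ take values in $\{0,\dots,t\}$, we have $g(y)=0$ for $y\ge t$. Fix $0<y<t$, let $j=\lfloor y\rfloor+1$, and condition on $s$ and $V$. Then $|g(y)|$ is the fraction of nodes at which $\tilde F<j\le F$.

Let $a^*$ be the smallest node with $F(a^*)\ge j$. If there is none, then $g(y)=0$; all events and expectations involving $a^*$ below are restricted to the event that it exists. Outside $\mathcal E$, the reversed form of (6) shows that every counted node lies in $[a^*,a^*+2\tilde D(a^*)/t)$. By (4),

$$|g(y)|\le\frac{2L\tilde D(a^*)}t+\frac1{t^2}+I\{\mathcal E\}. \tag{7}$$

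We next show that $u(a^*)$ is rarely much smaller than $j$. Given $x>0$, let $\bar a$ be the largest node with $u(\bar a)\le x$, if there is one. This node is not random under our conditioning. If $u(a^*)\le x$, then $a^*\le\bar a$, and so $F(\bar a)\ge j$. Markov's inequality and Lemma 4.2 give

$$P\{u(a^*)\le x\}\le24x^4/j^4.$$

Consequently,

$$E\{j^2/u(a^*)^2\}\le\int_0^\infty\min(1,24/x^2)\,dx<10 .$$

The node $a^*$ depends only on inputs with positive indices, whereas the function $\tilde D(\cdot)$ depends only on the other inputs. We may therefore apply the second bound of Lemma 4.2 conditionally on $a^*$:

$$E\{\tilde D(a^*)^2\}\le CM^2t^{2+2/p}E\{u(a^*)^{-2}\}\le CM^2t^{2+2/p}/j^2 .$$

By (5), $P\{\mathcal E\}\le Cv^2/t^2$. Since $v\ge1$ and $(e+y)/4\le j\le t$, inequality (7) now yields

$$E\{g(y)^2\}\le\frac{C(v+LM)^2t^{2/p}}{(e+y)^2}.$$

Substitute this into (3), and use $\int_0^t(e+y)^{-1}\log^2(e+y)\,dy\le C(\ell+1)^3$. □

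### 4.3. Congestion measures

For unbounded outputs, some restriction on the posterior is unavoidable. Under conjugate priors, the Bayesian mean queue length is infinite already for the $M/M/1$ queue (Armero and Bayarri, 1994). We require only a moment of the predictive distribution.

**Assumption 4.2.** *The output $Y$ is a congestion measure, and*

$$K=1+E\{Y_{(-\infty,0]}(A)^q+D_{(-\infty,0]}(A)^q\}<\infty.$$

**Lemma 4.4.** *Suppose that Assumption 4.2 holds with $q>3$. Then*

$$E\{\Delta_\ell^2\}\le CK(v+L)^2(\ell+1)^2\,t^{-2(q-1)/(q+1)}.$$

*Proof:* Let

$$R=\frac1{t^2}\sum_{i=1}^{t^2}\Big[(\tilde F(a_i)/t)^q+\tilde D(a_i)^q\Big].$$

Jensen's inequality and Lemma 3.1 give $E\{R\}\le K$. For $y>0$, the quantity $g(ty)$ is the fraction of nodes at which $F\le ty<\tilde F$. In particular,

$$0\le g(ty)\le R/y^q. \tag{8}$$

For a second bound, let $x>0$. The nodes with $\tilde D(a_i)>x$ make up a fraction at most $R/x^q$. Among the other counted nodes, if there are any, let $a^*$ be the smallest. Outside $\mathcal E$, inequality (6) gives $\tilde F(a)\le F(a^*)\le ty$ for all $a\ge a^*+2x/t$. All of these other nodes therefore lie in $[a^*,a^*+2x/t)$, and (4) yields

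$$g(ty)\le R/x^q+2Lx/t+t^{-2}+I\{\mathcal E\}.$$

This holds on every sample path for every $x$. Choosing $x=(Rt/L)^{1/(q+1)}$, or using (8) if $R=0$, we obtain

$$g(ty)\le\eta:=3R^{1/(q+1)}(L/t)^{q/(q+1)}+t^{-2}+I\{\mathcal E\}. \tag{9}$$

By (5), $E\{\eta^{q+1}\}\le CK((v+L)/t)^q$. Hence

$$E\{g(ty)^2\}\le E\{\eta^2\}\le CK(v+L)^2t^{-2q/(q+1)}.$$

Moreover, (8) and (9) imply that $g(ty)^2\le\eta^{(q+1)/q}(R/y^q)^{(q-1)/q}$. Hölder's inequality then gives

$$E\{g(ty)^2\}\le(E\{\eta^{q+1}\})^{1/q}K^{(q-1)/q}y^{1-q}\le CK(v+L)\,t^{-1}y^{1-q}.$$

After a change of variables in (3), these two bounds show that

$$E\{\Delta_\ell^2\}\le CK(v+L)^2\int_0^\infty\min\{t^{-2q/(q+1)},\,t^{-1}y^{1-q}\}\,(e+y)\log^2(e+ty)\,dy.$$

Split the integral at $y_0=t^{1/(q+1)}\ge1$. The lower part is at most $C(\ell+1)^2t^{-2q/(q+1)}y_0^2$. Since $q>3$, the upper part is at most $C(\ell+1)^2t^{-1}y_0^{3-q}$. Both expressions equal $C(\ell+1)^2t^{-2(q-1)/(q+1)}$. □

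### 4.4. Convergence rates

We now let $\Theta$ be random. Define $B=B(\Theta)$ and $\gamma$ by

$$\begin{aligned}B&=v+LM, &\gamma&=1-1/p &&\text{under Assumption 4.1},\\ B&=(v+L)\sqrt K,\qquad &\gamma&=(q-1)/(q+1)\quad &&\text{under Assumption 4.2}.\end{aligned}$$

One replication draws $\Theta$, draws an independent level $\Lambda$ with probabilities $\pi_\ell\propto2^{-\ell}(\ell+1)^{-3}$, and returns

$$\Psi=Y_{[1,1]}+\Delta_\Lambda/\pi_\Lambda. \tag{10}$$

This procedure does not use $p$, $q$, $v$, $L$, $M$, or $K$. The following is our main result.

**Theorem 4.5.** *Suppose that Assumptions 3.1 and 3.2 hold. Suppose also that either Assumption 4.1 holds for almost every $\theta$ with a fixed $p>2$, or Assumption 4.2 holds for almost every $\theta$ with a fixed $q>3$. If $E\{B^2\}<\infty$, then the following hold, with $C$ depending only on $p$ or $q$.*

*(a) For all $n\ge1$,*

$$E\{|r_n(Z)-r(Z)|\}\le C\,E\{B\}\,n^{-\gamma}\log^{3/2}(2n).$$

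*(b) The estimator (10) satisfies $E\{\Psi\}=\alpha$ and $E\{\Psi^2\}\le C\,E\{B^2\}$. Its expected cost $\kappa$ is less than 14.*

*(c) If $\hat\alpha(c)$ is the average of the independent replications of $\Psi$ completed within budget $c$, then*

$$\sqrt c\,(\hat\alpha(c)-\alpha)\Rightarrow N(0,\kappa\operatorname{Var}\{\Psi\})\quad\text{as }c\to\infty.$$

*(d) For every $c\ge14$, there is an estimator $\tilde\alpha(c)$, also free of tuning parameters, whose cost never exceeds $c$ and for which*

$$E\{(\tilde\alpha(c)-\alpha)^2\}\le C\,E\{B^2\}/c.$$

*Proof:* In both settings $\gamma>1/2$, and Lemmas 4.3 and 4.4 give

$$E\{\Delta_\ell^2\mid\Theta\}\le CB^2(\ell+1)^32^{-2\gamma\ell}. \tag{11}$$

Let $\alpha_\ell$ now include the average over $\Theta$. Then $\alpha_0=E\{Y_{[1,1]}\}$, and $\alpha_\ell\to\alpha$ monotonically. Proposition 4.1 and (11) imply that

$$|\alpha-\alpha_\ell|\le\sum_{k\ge\ell}E\{|\Delta_k|\}\le C\,E\{B\}(\ell+1)^{3/2}2^{-\gamma\ell}. \tag{12}$$

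For part (a), take the largest $\ell$ with $2^{\ell+1}-1\le n$. The convergence of $r_n(z)$ is monotone, in the same direction for every $z$. Hence $E\{|r_n(Z)-r(Z)|\}\le|\alpha-\alpha_\ell|$, and (12) applies.

For part (b), the series in (12) converges, so

$$E\{\Psi\}=\alpha_0+\sum_{\ell\ge0}(\alpha_{\ell+1}-\alpha_\ell)=\alpha.$$

Also $E\{Y_{[1,1]}^2\mid\Theta\}\le B^2$, and therefore

$$E\{\Psi^2\}\le2E\{B^2\}+2\sum_{\ell\ge0}\frac{E\{\Delta_\ell^2\}}{\pi_\ell}\le C\,E\{B^2\}\sum_{\ell\ge0}(\ell+1)^62^{(1-2\gamma)\ell}.$$

The last series converges. Since $\pi_\ell\le2^{-\ell}(\ell+1)^{-3}$, Proposition 4.1 gives

$$\kappa\le1+6\sum_{\ell\ge0}\frac{2\ell+1}{(\ell+1)^3}<14. \tag{13}$$

For part (c), the number of completed replications divided by $c$ converges almost surely to $1/\kappa$. The result follows from part (b) and Anscombe's central limit theorem for random sums, as in Glynn and Whitt (1992).

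For part (d), let $m_\ell=\lfloor c\,2^{-\ell}(\ell+1)^{-3}/14\rfloor$, and let $\ell_0$ be the first level with $m_{\ell_0}=0$. Start with the average of $m_0$ copies of $Y_{[1,1]}$. For each $\ell<\ell_0$, add the average of $m_\ell$ copies of $\Delta_\ell$. All copies are independent, and each uses its own draw of $\Theta$. By the calculation in (13), the cost is at most $c$.

Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the calculation in part (b) bounds the variance by $C\,E\{B^2\}/c$. By (12) and $\gamma>1/2$, the squared bias is at most $C\,E\{B^2\}2^{-\ell_0}(\ell_0+1)^{-3}$. This is at most $14C\,E\{B^2\}/c$ because $m_{\ell_0}=0$. □

**Remark 4.6.** *Suppose that all interarrival and processing times are gamma, as in the example that motivates Andradóttir and Glynn (2016). If the arrival shape is $k$, then $v=1+1/k$. A gamma variable with shape $k'$ and scale $\sigma$ has $L^3$ norm at most $\sigma(k'+2)$. Hence Theorem 4.5 applies with $p=3$ if, for example, $L$, $1/k$, and the processing shapes and scales have posterior moments of all orders. It covers the probabilities of $\{D\le x\}$ and $\{Q\le x\}$ in every line with blocking, and of $\{Q\le x\}$ in every generalized Jackson network of Section 3.2 with known routing. The posterior may put any amount of mass on unstable networks.*

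**Remark 4.7.** *For service indicators, $|g|\le1$ and (3) also give $E\{\Delta_\ell^2\mid\Theta\}\le C(\ell+1)^2$. Using this bound when $2^{\gamma\ell}\le B$, and (11) otherwise, improves part (b) to*

$$E\{\Psi^2\}\le C\,E\{B^{p/(p-1)}\log^6(2B)\}.$$

*Thus, for large $p$ and fixed $v$ and $L$, the number of jobs needed to estimate an on-time fraction to a given accuracy is almost linear in the due date and the size of one job. Buffer sizes do not enter the bound.*

**Remark 4.8.** *The random level in (10) is the debiasing device of McLeish (2011) and Rhee and Glynn (2015), and part (d) uses the multilevel scheme of Giles (2008). Coupling runs by starting one of them earlier follows Glynn and Rhee (2014). Kahalé (2022) does this with time averages and similar level probabilities. Root finding along a monotone coordinate is familiar from preintegration; see Griewank, Kuo, Leövey, and Sloan (2018). What is new here is the correction (2) and the proof that it satisfies (11) without any hypothesis on the rate of coupling.*

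## 5. LOWER BOUNDS

In this section, we show that the conditions $p>2$ and $q>3$ are sharp and that the uncertainty in $A$ cannot be dropped. It is enough to consider first-come-first-served single-server queues with $\tau_k=1$ and no parameter other than $A$. The marks are uniform on $[0,1)$, and the service time is an unknown function of the mark.

A *black-box algorithm* with integer budget $c$ may be randomized and adaptive. It may choose any marks and arrival epochs and observe its runs completely, but it may simulate at most $c$ jobs in total. It knows the output $Y$ and the law of $A$. This model allows importance sampling, common random numbers, and quasi-random inputs, and it includes the estimator of Theorem 4.5(d).

We consider two classes of such queues:

- The first has outputs $Y=I\{D\le x\}$ and satisfies Assumption 4.1 with exponent $p$ and $M=3$.
- The second has output $Y=D$ and satisfies Assumption 4.2 with exponent $q$ and $K\le K_q$, where $K_q$ is a sufficiently large constant depending only on $q$.

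Let $e_1(c,p)$ and $e_2(c,q)$ be the infima, over black-box algorithms, of the worst-case root mean square errors on these classes.

**Theorem 5.1.** *There is a constant $\kappa_0>0$ such that the following hold for all sufficiently large $c$.*

*(a) If $A$ is uniform on $[1,2]$, then $e_1(c,p)\ge\kappa_0/\sqrt c$ and $e_2(c,q)\ge\kappa_0/\sqrt c$ for all $p,q\ge1$.*

*(b) If $A$ is uniform on $[1,2]$, then $e_1(c,2)\ge\kappa_0(\log c)/\sqrt c$.*

*(c) If $A$ is uniform on $[1,2]$, then $e_2(c,3)\ge\kappa_0\sqrt{(\log c)/c}$.*

*(d) If $A=2$ almost surely, then $e_1(c,p)\ge\kappa_0$ and $e_2(c,q)\ge\kappa_0$ for all $p,q\ge1$.*

*Proof:* We use the classical method of averaging over problem instances (Bakhvalov, 1959). Divide $[0,1)$ into $2c$ cells of length $\epsilon=1/(2c)$. An algorithm can inspect at most $c$ of them.

For part (a), give each cell service time $0$ or $1$ according to independent fair coins. No job ever waits. For $Y=D$, the Bayesian mean is the fraction of ones, and for $Y=I\{D\le1/2\}$ it is the fraction of zeros. At least $c$ coins remain unobserved, so the conditional variance of $\alpha$ given the observations is at least $c\epsilon^2/4=1/(16c)$.

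For the other parts, we compare two queues. In the first, every service time equals $b$. In the second, jobs with marks in one uniformly chosen cell have service time $b+h$; we call these jobs long. Let $\beta$ be the absolute difference between the two Bayesian means.

Fix the random numbers of the algorithm. With probability at least $1/2$, the chosen cell is not inspected when the algorithm is applied to the first queue. The algorithm then returns the same answer for both queues, and its two squared errors sum to at least $\beta^2/2$. The worst-case mean square error is therefore at least $\beta^2/8$.

It remains to bound $\beta$. Let $\delta=a-b>0$ and $\rho=\epsilon h$. The steady-state drain time is $b$ in the first queue. By Lindley's recursion, it is $b+U$ in the second, where

$$U=\sup_{k\ge1}\{hN_k-\delta(k-1)\}$$

and $N_k$ is the number of long jobs among the last $k$. One long job among the last $\lceil h/(2\delta)\rceil$ makes $U>h/2$. Hence

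$$P\{U>h/2\}\ge1-e^{-\rho/(2\delta)}\ge\tfrac14\min(1,\rho/\delta). \tag{14}$$

For an upper bound, suppose that $12\rho\le\delta\le h$, and let $j\ge0$ be an integer. If $U>jh$, then for some $i>j$ there are at least $i$ long jobs among the last $\lfloor2ih/\delta\rfloor$. For a given $i$, this has probability at most $(2i\rho/\delta)^i/i!\le(2e\rho/\delta)^i$. Since $2e\rho/\delta<1/2$, we get $P\{U>jh\}\le(4e\rho/\delta)2^{-j}$. Therefore

$$E\{U^q\}\le Ch^q\rho/\delta\qquad\text{when }12\rho\le\delta\le h. \tag{15}$$

For part (b), take $b=1$, $h=\epsilon^{-1/2}$, and $Y=I\{D\le1\}$. Then $\|W_0(a)\|_2\le1+h\sqrt\epsilon=2$ and $\rho=\sqrt\epsilon$. By (14),

$$\beta\ge\frac14\int_0^1\min(1,\rho/\delta)\,d\delta\ge\frac\rho4\log\frac1\rho,$$

which is of order $(\log c)/\sqrt c$.

For part (c), take $h=(\epsilon\log(1/\epsilon))^{-1/4}$ and $b=1-12\rho$. Then $\delta=A-b$ is uniform on $[12\rho,1+12\rho]$. For large $c$, we have $b>0$ and $\delta\le h$, and $E\{1/\delta\}$ is of order $\log(1/\epsilon)$. By (15), the third predictive moment of $U$ is at most $C\epsilon h^4\log(1/\epsilon)=C$. Both queues thus belong to the class. By (14),

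$$\beta\ge\frac{h\rho}8E\{1/\delta\},$$

which is of order $\sqrt{\epsilon\log(1/\epsilon)}$.

For part (d), let $c\ge12$, $h=1$, and $b=2-12\epsilon\ge3/2$. Then $\delta=12\rho\le h$. The service times are at most $3$, and (15) bounds each moment of $U$ uniformly in $c$. By (14), $P\{U>1/2\}\ge1/48$. Thus $\beta\ge1/48$ for $Y=I\{D\le2\}$, and $\beta\ge1/96$ for $Y=D$. □

**Remark 5.2.** *For the uniform prior, Theorems 4.5(d) and 5.1(a) show that the minimax rate is exactly $c^{-1/2}$ when $p>2$ or $q>3$, respectively. Parts (b) and (c) show that neither threshold can be included. Both queues in part (d) are stable and have bounded service times, so stability and moment bounds cannot replace the uncertainty in $A$. These are worst-case statements, and they use deterministic arrivals. We make no corresponding claim for the subclass with Poisson arrivals.*

## 6. CONCLUSION

In a monotone-separable network, starting empty has no greater effect than a change in the arrival rate whose size is determined by the omitted backlog. A posterior with a bounded density is insensitive to small changes of this kind. We have used these two facts to bound the posterior average of the initial transient and to construct an unbiased estimator of the Bayesian mean that converges at the canonical rate. The results need moments of order $p>2$ for service indicators and $q>3$ for congestion measures, and both thresholds are sharp. They do not need a bias expansion, smoothness of $r$, or knowledge of the stability region.

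The analysis is limited to monotone networks with a single renewal arrival stream, and so excludes many multiclass networks. The variance bound grows as the posterior of the arrival rate concentrates, in keeping with Theorem 5.1(d). We have not optimized the constants or studied the estimator numerically.

## APPENDIX

### A. Supporting material for generalized Jackson networks

We use the construction of Baccelli and Foss (1994); see also Section 2.6.3 of Baccelli and Foss (2004). The mark of a job is a complete route, together with a service time for each visit. Each visit contributes an entry, consisting of that service time and the next destination, to a list kept at the visited station. The lists are concatenated in job order, and each station executes its entries in order.

We use three facts about this construction. It has the law of the usual model. All entries of jobs $m,\dots,n$ are eventually executed, whatever the arrival epochs. Finally, the completion time of each entry is a nondecreasing function of those epochs.

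The population $Q_{[m,n]}$ is the number of exit entries completed after $T_n$. It is therefore shift invariant and has the monotonicity required of a congestion measure. If $X_{[m,l]}\le T_{l+1}$, then the entries of jobs $m,\dots,l$ are exhausted by time $T_{l+1}$, and so $Q_{[m,n]}=Q_{[l+1,n]}$.

**Proposition A.1.** *Suppose that the service times at every station have $L^p$ norm at most $S$, where $p\ge1$. For $x\ge0$, the output $Y=I\{Q\le x\}$ satisfies Assumption 4.1 with $M=C'(x+1)S$, where $C'$ depends only on $p$ and the routing probabilities.*

*Proof:* Discard the stations that are never visited. For each remaining station $j$, let $j^+$ be the next step on a shortest route of positive probability from $j$ to the exit. Read the list formed at station $j$ by all jobs $k\le0$ backward from its end. Let $P_{j,i}$ be the position of the $i$th entry with destination $j^+$, and let

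$$R_j=\sup_{i\ge1}P_{j,i}/i.$$

The routes are i.i.d., their lengths have geometric tails, and each contains the transition from $j$ to $j^+$ with positive probability. Cut the backward sequence of jobs after each job whose route contains this transition. The total route lengths of the resulting groups are i.i.d. with moments of all orders, and the sum of the first $i$ of them bounds $P_{j,i}$. Doob's inequality for the reverse martingale of sample means shows that $R_j$ has moments of all orders.

Now fix $a>0$ and $m\le0$, and suppose that $Q_{[m,0]}(a)\le x$. Let $N_j$ be the number of entries at station $j$ that are completed after $T_0$. These are the first $N_j$ entries of its backward list. Set $N_{\mathrm{exit}}=Q_{[m,0]}(a)$.

Each of these entries with destination $j^+$ leads to a distinct service completion at $j^+$, or to an exit, after $T_0$. At most $N_{j^+}$ of them therefore have that destination. It follows that

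$$N_j<P_{j,\,N_{j^+}+1}\le R_j(N_{j^+}+1).$$

Following the chosen routes to the exit gives

$$N_j\le\bar N:=(x+1)\prod_i(1+R_i)\qquad\text{for every station }j.$$

Some server is busy whenever the network is nonempty. Hence $D_{[m,0]}(a)$ is at most the sum, over the stations, of the first $\lfloor\bar N\rfloor$ service times in their backward lists. This bound depends on neither $m$ nor $a$.

The variable $\bar N$ depends only on the routes, which are independent of the service times. By Minkowski's inequality, applied conditionally on the routes, the bound has $L^p$ norm at most $JS\|\bar N\|_p$, where $J$ is the number of stations. In the same way, $\|D_{[0,0]}\|_p$ is at most $S$ times the $L^p$ norm of one route length. Adding the two bounds completes the proof. □
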